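# A dimension-free law of large numbers for spectra of kernel random matrices

Claude

*Autonomous unpublished manuscript*

Let $h$ be a symmetric square integrable kernel on an arbitrary probability space $(S,\mathscr S,P)$, let $X_i$ be independent with law $P$, and let $H_n$ be the matrix with entries $n^{-1}h(X_i,X_j)$, $1\le i\ne j\le n$, and zero diagonal. We associate with $h$ and $n$ a deterministic vector $\gamma_n(h)$, by means of a fixed point equation for the integral operator of $h$. For every class of kernels with uniformly integrable squares and every $\varepsilon>0$, the root mean square $\ell_2$ distance between the spectrum of $H_n$ and $\gamma_n(h)$ is shown to be at most $\varepsilon$ for all $n$ outside a bounded number of dyadic intervals. This number depends only on the class and on $\varepsilon$, and exceptional intervals do occur. For kernels depending on $n$, with rows bounded in $L_2$ and $\mathbb Eh^4=o(n)$, the equation describes the diagonal of the resolvent if and only if an explicit effective kernel has fourth moment $o(n)$. This condition implies $\ell_2$ approximation of the spectrum and asymptotic normality of the centred trace of the resolvent. Applications are given to polynomial kernels of bounded degree under log-concave laws, and to inner product kernels on spheres with at most exponentially many sample points.

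*Keywords:* eigenvalues; free infinite divisibility; integral operators; kernel matrices; limit theorems

## 1. Introduction

Let $h$ be a real symmetric square integrable kernel on a probability space $(S,\mathscr S,P)$, and let $H$ be its integral operator on $L_2(P)$, with eigenvalues $\lambda_r$ and orthonormal eigenfunctions $\phi_r$. Given independent variables $X,Y,X_1,X_2,\dots$ with law $P$, set

$$H_n=\frac1n\big((1-\delta_{ij})h(X_i,X_j):1\le i,j\le n\big).\tag{1.1}$$

Koltchinskii and Giné (2000) proved that the spectrum $\lambda(H_n)$ converges almost surely to $\lambda(H)$ in the $\ell_2$ rearrangement distance $\delta_2$, and proposed this as a Monte Carlo method for high-dimensional problems. Their kernel is fixed, and their rates involve fourth moments of the eigenfunctions. The convergence is not uniform even over kernels with values $\pm1$: for any given range of sample sizes there is such a kernel for which it fails throughout that range (Section 7.3).

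We ask what the spectrum of $H_n$ does approximate, for a given kernel and a given $n$. Write $h_x=h(x,\cdot)$ and suppose for the moment that these rows are bounded in $L_2(P)$. For $z$ in the upper half-plane $\mathbb C^+$, consider the equation

$$\omega(x)=z+\big\langle h_x,(\sqrt n\,H-\omega)^{-1}h_x\big\rangle,\qquad x\in S,\tag{1.2}$$

where $\omega$ on the right is a multiplication operator and $\langle f,f'\rangle=\int ff'\,dP$. It has a unique bounded solution with $\inf\operatorname{Im}\omega>0$, and $-\int\omega^{-1}dP$ is the Stieltjes transform of a probability measure $\mu_n(h)$. The map $h\mapsto\mu_n(h)$ extends by continuity to all square integrable kernels. Our candidate $\gamma_n(h)$ for the spectrum of $H_n$ is the vector of its $n$ averaged quantiles, divided by $\sqrt n$.

There are two main results. The first, Theorem 5.2, assumes nothing about the space or the eigenfunctions. In any class of kernels with uniformly integrable squares, the inequality

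$$\mathbb E\,\delta_2^2(\lambda(H_n),\gamma_n(h))\le\varepsilon^2\tag{1.3}$$

holds for all $n$ outside at most $N$ intervals $[2^j,2^{j+1})$, where $N$ depends only on $\varepsilon$ and the class. The exceptions are small sample sizes and those at which a substantial part of $\sum\lambda_r^2$ comes from eigenvalues of order $n^{-1/2}$.

The second result decides what happens at those sample sizes. Define the *effective kernel*

$$k_z(x,y)=h(x,y)-\sqrt n\,\big\langle h_x,(\sqrt n\,H-\omega)^{-1}h_y\big\rangle.\tag{1.4}$$

Let $h$ and $P$ depend on $n$, with rows uniformly bounded in $L_2$ and $\mathbb Eh^4=o(n)$. Then the diagonal entries of $(\sqrt nH_n-z)^{-1}$ are approximated by $-1/\omega(X_i)$ for all $z$ if and only if $\mathbb E|k_z|^4=o(n)$ for all $z$ (Theorem 4.1). When this fails, no function of $X_i$ can replace $-1/\omega(X_i)$. When it holds, the left-hand side of (1.3) tends to zero. The criterion involves only two sample points, and it comes from a two-sided non-asymptotic inequality (Theorem 3.1).

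Earlier results for kernels depending on $n$ are mainly of two kinds. The first kind concerns functions of an inner product or a distance, for vectors that are uniform on a sphere or built from independent coordinates. See El Karoui (2010), Cheng and Singer (2013) and Do and Vu (2013) for $n$ proportional to the dimension; Lu and Yau (2022), Misiakiewicz (2022) and Dubova *et al.* (2023) for $n$ polynomial in the dimension; and Cao and Zhu (2025) for sparse geometric graphs. The second kind treats a non-negative definite kernel matrix as a sample covariance matrix and assumes that quadratic forms of the feature vector concentrate (Bai and Zhou 2008; Yaskov 2015; Misiakiewicz and Saeed 2024; Cheng 2026). We assume no coordinates, no positivity and no concentration. On a homogeneous space, (1.2) reduces to the Marchenko–Pastur type equations of these papers. If the term $\sqrt nH$ is dropped, it becomes the equation for independent entries with variance profile $h^2$ (Shlyakhtenko 1996; Ajanki *et al.* 2017).

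Equation (1.2) has heuristic predecessors. It is a form of the coherent potential approximation (Soven 1967). Related approximations were proposed for Euclidean random matrices by Mézard *et al.* (1999) and Skipetrov and Goetschy (2011), and, with dependence on $x$, for Gaussian process regression by Malzahn and Opper (2002). The principle that small matrix entries can produce asymptotic freeness appears in Anderson and Farrell (2014); see also Au *et al.* (2021) for freeness over the diagonal. Our contribution is to prove the approximation for general kernels and to identify the quantity that governs its error.

Two limits of the results should be stated. Our necessity statement concerns the diagonal of the resolvent; for the eigenvalues alone we prove sufficiency and give a counterexample. Also, approximation in $\delta_2$ does not locate individual eigenvalues to within $o(n^{-1/2})$.

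Section 2 collects the tools and solves (1.2). The two-sided inequality is proved in Section 3 and the law of large numbers in Section 4. Section 5 contains the results that are uniform in the kernel, Section 6 a central limit theorem, and Section 7 the examples.

## 2. Notation and some auxiliary facts

We write $\mathbb Eh^p$ for $\mathbb Eh^p(X,Y)$ and $\|\cdot\|_p$ for $L_p$ norms. The letter $C$ denotes absolute constants. A kernel is *admissible* if $\mathbb Eh^4<\infty$ and $\sup_x\|h_x\|_2<\infty$. It is *normalized* if, moreover, this supremum is at most 1. We set

$$T=\sqrt n\,H,\qquad\tau_r=\sqrt n\,\lambda_r,\qquad A=\sqrt n\,H_n,\qquad G=G(z)=(A-z)^{-1}.$$

The empirical law of the eigenvalues of a symmetric matrix $B$ is denoted by $L_B$.

The distance $\delta_2$ between two sequences is the infimum of the $\ell_2$ distances between their rearrangements, after both have been completed by infinitely many zeros. For a probability measure $\mu$ on $\mathbb R$, let $q_\mu$ be its non-increasing quantile function on $(0,1)$, and let $W(\mu,\nu)=\|q_\mu-q_\nu\|_2$ be the quadratic Wasserstein distance. The function $W^2$ is jointly convex and weakly lower semicontinuous. For symmetric $n\times n$ matrices,

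$$\delta_2^2(\lambda(B),\lambda(B'))\le nW^2(L_B,L_{B'})\le\min\big\{2\delta_2^2(\lambda(B),\lambda(B')),\ \|B-B'\|_{\rm HS}^2\big\}.\tag{2.1}$$

The bound by $2\delta_2^2$ follows by separating positive and negative parts. The last bound is the inequality of Hoffman and Wielandt (1953).

We will use the following consequence of Lemma 4.1 in Koltchinskii and Giné (2000).

**Lemma 2.1.** *Let $h(x,y)=\sum_{r\le R}\lambda_r\phi_r(x)\phi_r(y)$ for all $x,y$, with orthonormal $\phi_r\in L_4(P)$. Let $\tilde H_n$ be the matrix $(n^{-1}h(X_i,X_j))$, diagonal included. Then*

$$\mathbb E\,\delta_2^2(\lambda(\tilde H_n),\lambda(H))\le\frac2n\int\Big(\sum_{r\le R}\lambda_r^2\phi_r^2\Big)\Big(\sum_{r\le R}\phi_r^2\Big)dP.$$

Let $\mathbb E_j$ denote conditional expectation given $X_1,\dots,X_j$. For arbitrary complex random variables $f_j$ and $p\in\{2,4\}$,

$$\Big\|\sum_j(\mathbb E_j-\mathbb E_{j-1})f_j\Big\|_p\le C\Big\|\Big(\sum_j|f_j|^2\Big)^{1/2}\Big\|_p.\tag{2.2}$$

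This combines the square function inequality for martingales (Burkholder 1973) with the inequality $\|(\sum|\mathbb E_jf_j|^2)^{1/2}\|_p\le C\|(\sum|f_j|^2)^{1/2}\|_p$ of Stein (1970, Chapter IV). We also use Schur's test: the squared norm of a matrix or kernel is at most the product of its largest absolute row sum and its largest absolute column sum.

**Lemma 2.2.** *Let $F_n$ be holomorphic maps of $\mathbb C^+$ into Banach spaces, possibly depending on $n$, which are uniformly bounded on compact sets. If $\|F_n(i\eta)\|\to0$ for all sufficiently large $\eta$, then $\|F_n(z)\|\to0$ for all $z\in\mathbb C^+$.*

*Proof.* Given $z$, choose linear functionals $\ell_n$ of norm at most 1 with $\ell_n(F_n(z))=\|F_n(z)\|$, and apply Vitali's theorem to $\ell_n\circ F_n$. □

We solve (1.2) by the method of Helton *et al.* (2007).

**Proposition 2.3.** *Let $\sup_x\|h_x\|_2^2\le V$, where $V>0$. For each $z\in\mathbb C^+$, equation (1.2) has a unique bounded measurable solution with $\inf\operatorname{Im}\omega>0$. It is holomorphic in $z$ and satisfies*

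$$\operatorname{Im}\omega\ge\operatorname{Im}z,\qquad|\omega-z|\le V/\operatorname{Im}z.\tag{2.3}$$

*If $g=-1/\omega$, then $\int g\,dP=\int(t-z)^{-1}\mu_n(dt)$ for a probability measure $\mu_n=\mu_n(h)$ with second moment at most $V$.*

*Proof.* If $\operatorname{Im}\omega\ge c>0$, then $\|(T-\omega)^{-1}\|\le1/c$. With $p=(T-\omega)^{-1}h_x$ we also have $\operatorname{Im}\langle h_x,p\rangle=\int|p|^2\operatorname{Im}\omega\,dP\ge0$.

Put $\eta=\operatorname{Im}z$. In the space of bounded measurable functions, the right-hand side of (1.2) therefore maps the domain

$$\{\inf\operatorname{Im}\omega>\eta/2,\ \sup|\omega-z|<3V/\eta\}$$

holomorphically into $\{\operatorname{Im}\omega\ge\eta,\ |\omega-z|\le2V/\eta\}$. By Earle and Hamilton (1970), a holomorphic self-map of a bounded domain in a Banach space, whose range is at positive distance from the complement of the domain, has a unique fixed point, and its iterates converge to that point. Every solution with $\inf\operatorname{Im}\omega>0$ satisfies (2.3) and so lies in the domain. The iterates starting from the constant $z$ are holomorphic in $z$ and locally bounded, so their limit is holomorphic.

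Finally, $\int g\,dP$ maps $\mathbb C^+$ into itself, and $|1+zg|\le V/\eta^2$ for $z=i\eta$. Hence it is the Stieltjes transform of a probability measure, and $\int\eta^2t^2(t^2+\eta^2)^{-1}d\mu_n\le V$. Let $\eta\to\infty$. □

Multiplying $h$ by $c>0$ dilates $\mu_n(h)$ by $c$, so it will suffice to consider normalized kernels. Define

$$\gamma_n(h)=\Big(\sqrt n\int_{(i-1)/n}^{i/n}q_{\mu_n}(t)\,dt:1\le i\le n\Big),\qquad\Delta_n^2(h)=\mathbb E\,W^2(L_A,\mu_n(h)).$$

By Jensen's inequality on each interval,

$$\mathbb E\,\delta_2^2(\lambda(H_n),\gamma_n(h))\le\Delta_n^2(h).\tag{2.4}$$

We record some properties of $K=(T-\omega)^{-1}$ and $k=k_z$ for normalized $h$. The operator $K$ is symmetric for the bilinear form $\langle\cdot,\cdot\rangle$, so $k$ is a symmetric kernel. Since $TK=I+\omega K$,

$$k(\cdot,y)=-\omega Kh_y,\qquad\omega(x)=z+\int h(x,y)k(x,y)g(y)\,dP(y),\qquad|k-h|\le\frac{\sqrt n}{\operatorname{Im}z}.\tag{2.5}$$

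If $z=i\eta$ with $\eta\ge2$, then

$$\eta\le|\omega|\le2\eta,\qquad\|K\|\le\eta^{-1},\qquad\|KT\|\le3,\qquad\|k(\cdot,y)\|_2\le2.\tag{2.6}$$

## 3. Rates of convergence for the resolvent

We compare the quantities

$$e^2=\mathbb E|G_{11}-g(X_1)|^2,\qquad\sigma^2=\mathbb E|G_{11}-\mathbb E_1G_{11}|^2,\qquad\kappa=\frac{\mathbb E|k_z|^4}n,$$

up to errors of the order of

$$\theta^2=\frac{1+\mathbb Eh^4}n.$$

Note that $\sigma$ is the smallest error with which any function of $X_1$ approximates $G_{11}$ in $L_2$.

**Theorem 3.1.** *There are absolute constants $\eta_0\ge2$ and $C$, and constants $C_\eta$ depending only on $\eta$, such that for every normalized kernel, every $n\ge3$ and every $z=i\eta$ with $\eta\ge\eta_0$,*

$$C^{-1}\eta^{-6}\kappa-C_\eta\theta^2\le\sigma^2\le e^2\le C\eta^{-6}\kappa+C_\eta\theta^2.\tag{3.1}$$

In this section $O(\theta)$ denotes a quantity bounded by $C_\eta\theta$, and $a\lesssim b$ means $a\le Cb+C_\eta\theta^2$ with $C$ absolute. Thus $a\lesssim b+\eta^{-2}a$ implies $a\lesssim b$ if $\eta_0$ is large enough.

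Let $G^{(i)}$ be the resolvent of $A$ with row and column $i$ deleted. Let $a_i$ be column $i$ of $A$ without its diagonal entry, and set

$$u^i=G^{(i)}a_i,\qquad s_i=|a_i|^2,\qquad\omega_i=-1/G_{ii}.$$

The Schur complement formulae give, for $j,l\ne i$,

$$\omega_i=z+a_i\cdot u^i,\qquad G_{ij}=-G_{ii}u^i_j,\qquad G_{jl}-G^{(i)}_{jl}=\frac{G_{ji}G_{il}}{G_{ii}}.\tag{3.2}$$

In particular $|u^i|^2\le s_i/\eta^2$ and $|\omega_i-z|\le s_i/\eta$. Also $|\omega_i|\ge\eta$. Since $\sum_j|G_{ij}|^2=\eta^{-1}\operatorname{Im}G_{ii}$,

$$\sum_{j,l\ne i}\big|G_{jl}-G^{(i)}_{jl}\big|^2\le\eta^{-2}.\tag{3.3}$$

Let $B_i=\{s_i>2\}$. Given $X_1$, the variable $s_1$ is a sum of independent terms and has mean at most 1, and $\mathbb E(s_1-\mathbb E_1s_1)^2\le\theta^2$. On $B_1$ we have $s_1-\mathbb E_1s_1\ge s_1/2\ge1$. Therefore

$$\Pr(B_i)\le\theta^2,\qquad\mathbb E\,s_i^2I_{B_i}\le4\theta^2.\tag{3.4}$$

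We begin with two lemmas. The first computes conditional means. Set

$$\alpha=-n^{-1/2}g(X_1)k(X_1,X_2)g(X_2).$$

**Lemma 3.2.** *We have $n\mathbb E|\mathbb E_2G_{12}-\alpha|^2\lesssim\eta^{-2}e^2$ and $e^2\lesssim\sigma^2$.*

*Proof.* Let $U(x,y)$, $\Gamma(x,y)$ and $\Gamma^\circ(x,y)$ be the conditional expectations, given $X_1=x$ and $X_2=y$, of $\sqrt n\,u^1_2$, $\sqrt n\,G_{12}$ and $\sqrt n\,G^{(3)}_{12}$ respectively. Let $g^\circ(y)=\mathbb E(G^{(1)}_{22}\mid X_2=y)$. Exchangeability and (3.3) give

$$\|\Gamma-\Gamma^\circ\|_2=O(\theta),\qquad\|g^\circ-g\|_2\le e+O(\theta).$$

Since $\|G^{(3)}\|\le1/\eta$, exchangeability also gives $\|\Gamma^\circ\|_2\le C/\eta$.

In what follows, operators act on the first variable of a kernel. We have

$$\sqrt n\,u^1_2=h(X_1,X_2)G^{(1)}_{22}+\sum_{j\ge3}h(X_1,X_j)G^{(1)}_{j2},$$

and $G^{(1)}$ does not depend on $X_1$. Hence $U=h\,g^\circ(y)+(1-2/n)T\Gamma^\circ$. As $\|T\|\le\sqrt n$ and $h$ is normalized,

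$$U=h\,g(y)+T\Gamma^\circ+R_1,\qquad\|R_1\|_2\le e+O(\theta).\tag{3.5}$$

Next, $G_{12}=-G_{11}u^1_2$, and by exchangeability and (3.4),

$$n\mathbb E|G_{11}-g(X_1)|^2|u^1_2|^2\le2\eta^{-2}\,\mathbb E|G_{11}-g(X_1)|^2s_1\le4\eta^{-2}e^2+C_\eta\theta^2.$$

It follows that

$$\Gamma^\circ=-g(x)U+R_2,\qquad\|R_2\|_2\le2e/\eta+O(\theta).\tag{3.6}$$

Substitute (3.6) into (3.5) and use $I+Tg=(T-\omega)g$. This gives

$$U=-\omega K\big(h\,g(y)+R_1+TR_2\big).$$

The operator $T$ now occurs only in the product $KT$, whose norm is at most 3. By (2.5) and (2.6),

$$\|U-k\,g(y)\|_2\le2\|R_1\|_2+6\eta\|R_2\|_2\le14e+O(\theta).\tag{3.7}$$

Together with (3.6), this yields $\|\Gamma+g(x)k\,g(y)\|_2\le16e/\eta+O(\theta)$, which is the first assertion.

By (3.2), $\mathbb E(\omega_1\mid X_1=x)=z+(1-1/n)\int h(x,y)U(x,y)\,dP(y)$. Write $\omega$ and $g$ for their values at $X_1$. Then (2.5) and (3.7) imply

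$$\|\mathbb E_1\omega_1-\omega\|_2\le14e+O(\theta).$$

Since $\omega_1-\omega=\omega\omega_1(G_{11}-g)$,

$$\omega^2(G_{11}-g)=(\omega_1-\omega)-\omega(\omega_1-\omega)(G_{11}-g).$$

Here $|\omega(\omega_1-\omega)|\le2(s_1+1)$, so by (3.4) the last term has $L_2$ norm at most $6e+O(\theta)$. Applying $\mathbb E_1$, we obtain $\|\mathbb E_1G_{11}-g\|_2\le20e/\eta^2+O(\theta)$. Thus $e\le\sigma+20e/\eta^2+O(\theta)$, and the second assertion follows. □

The second lemma shows that the fourth moment of an off-diagonal entry comes from its conditional mean. Set

$$\Phi=n\mathbb E|G_{12}|^4,\qquad\Phi_0=n\mathbb E|\mathbb E_2G_{12}|^4,\qquad\Psi=n\mathbb E|G_{12}-\mathbb E_2G_{12}|^4.$$

**Lemma 3.3.** *We have $\Psi\lesssim\eta^{-2}\Phi$ and $\Phi\lesssim\Phi_0$.*

*Proof.* For $j\ge3$ let $f_j=G_{1j}G_{j2}/G_{jj}$. By (3.2), $G_{12}-\mathbb E_2G_{12}=M'+M''$, where

$$M'=\sum_{j\ge3}(\mathbb E_j-\mathbb E_{j-1})f_jI_{B_j^c},\qquad M''=\sum_{j\ge3}(\mathbb E_j-\mathbb E_{j-1})f_jI_{B_j}.$$

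Exchangeability, (3.3) and (3.4) give

$$\mathbb E|f_j|^2I_{B_j}\le\frac{\theta^2}{\eta^2(n-1)(n-2)},$$

so $n\mathbb E|M''|^2\le C\theta^2$.

Let $Q$ be the matrix with entries $(1-\delta_{ij})|G_{ij}|^2$, and let $J$ be the diagonal matrix with entries $|\omega_j|^2I_{B_j^c}$. Then $\sum_{j\ge3}|f_j|^2I_{B_j^c}=(QJQ)_{12}$. The $j$th row sum of $JQ$ is $|u^j|^2I_{B_j^c}\le2/\eta^2$. Its column sums are at most 4, because $J\le4\eta^2$ and $\|G\|\le1/\eta$. Hence $\|JQ\|^2\le8/\eta^2$, and (2.2) gives

$$n\mathbb E|M'|^4\le\frac C{n-1}\mathbb E\|QJQ\|_{\rm HS}^2\le\frac{8C}{\eta^2(n-1)}\mathbb E\|Q\|_{\rm HS}^2=\frac{8C}{\eta^2}\Phi.$$

Since $|M'+M''|\le2/\eta$, considering which summand is larger shows that

$$|M'+M''|^4\le16|M'|^4+16\eta^{-2}|M''|^2.$$

This proves the first assertion. The second follows from $\Phi\le8\Phi_0+8\Psi$. □

*Proof of Theorem 3.1.* We first show that

$$\sigma^2\lesssim\eta^2\Phi_0\qquad\text{and}\qquad\eta^2\Phi_0\lesssim\sigma^2.\tag{3.8}$$

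Let $D=G_{11}-G^{(2)}_{11}=-\omega_2G_{12}^2$, and write $D=-zG_{12}^2+D'$. Off $B_2$ we have $|D'|\le2|G_{12}|^2/\eta$. On $B_2$ we use $|D'|\le2|D|$, together with the bound $\mathbb E|D|^2I_{B_2}\le\theta^2/(n-1)$ from (3.3) and (3.4). Thus

$$n\mathbb E|D'|^2\lesssim\eta^{-2}\Phi.\tag{3.9}$$

By (2.2), $\sigma^2\le Cn\mathbb E|D|^2\lesssim\eta^2\Phi$. Lemma 3.3 now gives the first half of (3.8).

For the second half, let $Z_j=\mathbb E(G_{11}\mid X_1,X_j)-\mathbb E_1G_{11}$ for $j\ge2$. These are projections of $G_{11}-\mathbb E_1G_{11}$ onto mutually orthogonal subspaces, so $\sigma^2\ge(n-1)\mathbb E|Z_2|^2$. Since $G^{(2)}_{11}$ does not depend on $X_2$, we have $Z_2=(\mathbb E_2-\mathbb E_1)D$. This can be written as

$$z(\mathbb E_2G_{12})^2=-Z_2-z\,\mathbb E_2\big[(G_{12}-\mathbb E_2G_{12})^2\big]+z\,\mathbb E_1\big[G_{12}^2\big]+(\mathbb E_2-\mathbb E_1)D'.$$

By exchangeability, $\mathbb E_1|G_{12}|^2\le\eta^{-2}/(n-1)$. Taking second moments and using (3.9) and Lemma 3.3, we get

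$$\eta^2\Phi_0\lesssim\sigma^2+\eta^2\Psi+\eta^{-2}\Phi\lesssim\sigma^2+\Phi_0.$$

This proves (3.8) for $\eta_0$ large.

It remains to compare $\Phi_0$ with $\Phi_1=n\mathbb E|\alpha|^4$. By (2.6),

$$(2\eta)^{-8}\kappa\le\Phi_1\le\eta^{-8}\kappa.\tag{3.10}$$

For complex numbers $a,b$ with $|a|\le1/\eta$ we have $|a|^4\le16|b|^4+4\eta^{-2}|a-b|^2$. The bound $|\mathbb E_2G_{12}|\le1/\eta$ always holds. By (2.5), $|\alpha|\le1/\eta$ when $|h(X_1,X_2)|\le\sqrt n$, and otherwise $|\alpha|^4\le h^4(X_1,X_2)/n^2$. Moreover, Lemma 3.2 and (3.8) give

$$\eta^{-2}n\mathbb E|\mathbb E_2G_{12}-\alpha|^2\lesssim\eta^{-4}e^2\lesssim\eta^{-2}\Phi_0.$$

Hence $\Phi_1\lesssim\Phi_0$ and $\Phi_0\lesssim\Phi_1+\eta^{-2}\Phi_0$, so that $\Phi_0\lesssim\Phi_1$. The theorem follows from (3.8), (3.10) and $\sigma^2\le e^2\lesssim\sigma^2$. □

## 4. The law of large numbers

From now on the space, the measure and the kernel may depend on $n$, and $n$ may tend to infinity along any sequence.

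**Theorem 4.1.** *Let the kernels $h$ be normalized, with $\mathbb Eh^4=o(n)$. The following conditions are equivalent:*

(a) *$\mathbb E|k_z|^4=o(n)$ for all $z\in\mathbb C^+$;*

(b) *$G_{11}(z)-g(z,X_1)\to0$ in $L_2$ for all $z\in\mathbb C^+$;*

(c) *$G_{11}(z)-\mathbb E_1G_{11}(z)\to0$ in $L_2$ for all $z\in\mathbb C^+$.*

*In each of them it suffices to consider $z=i\eta$, $\eta\ge\eta_0$. If they hold, then $\Delta_n(h)\to0$, and in particular*

$$\mathbb E\,\delta_2^2(\lambda(H_n),\gamma_n(h))\to0.$$

*Proof of the equivalence.* For $z=i\eta$ with $\eta\ge\eta_0$, the three conditions are equivalent by Theorem 3.1. Lemma 2.2 extends each of them to $\mathbb C^+$. For (b) and (c), the functions concerned are bounded by $2/\operatorname{Im}z$. For (a), apply the lemma to $n^{-1/4}k_z\in L_4(P\times P)$. This function is holomorphic, and it is locally uniformly bounded because, by (2.5), $\|k_z\|_2$ is locally uniformly bounded and

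$$\mathbb E|k_z-h|^4\le n(\operatorname{Im}z)^{-2}\|k_z-h\|_2^2.\qquad\square$$

Condition (b) and exchangeability give $\mathbb E|n^{-1}\operatorname{tr}G-\int g\,dP|\to0$ for every $z$. The measures $\mu_n$ are tight by Proposition 2.3. By the continuity theorem for Stieltjes transforms,

$$L_A\to\mu\ \text{weakly in probability, along any subsequence on which }\mu_n\to\mu\ \text{weakly}.\tag{4.1}$$

Weak convergence ignores any $o(n)$ eigenvalues, and these may carry all of $\sum\lambda_r^2$. To control them we need two lemmas. The first represents $\mu_n(h)$ as a limit of spectral distributions, which allows matrix inequalities to be transferred to it.

**Lemma 4.2.** *Fix $n$ and an admissible kernel $h$. On $S\times\{-1,1\}^N$, with the product of $P$ and the uniform measure, let*

$$h^N((x,u),(y,v))=h(x,y)\,\xi(u,v),\qquad\xi(u,v)=N^{-1/2}\,u\cdot v.$$

*Let $A^N$ be the matrix $A$ for this kernel and sample size $nN$. Then $\mathbb EL_{A^N}\to\mu_n(h)$ weakly as $N\to\infty$. Consequently, for admissible kernels $h,h'$ on the same space,*

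$$W(\mu_n(h),\mu_n(h'))\le\|h-h'\|_2.\tag{4.2}$$

*Proof.* We may assume that $h$ is normalized. Let $\Pi$ be the orthogonal projection onto the span of the $N$ coordinate functions. The operator with kernel $\xi$ is $N^{-1/2}\Pi$, so the operator $T$ for $h^N$ and sample size $nN$ is $T\otimes\Pi$. The rows $\xi_u$ lie in the range of $\Pi$, and $\langle\xi_u,\xi_v\rangle=N^{-1/2}\xi(u,v)$. In particular $\|\xi_u\|_2=1$.

It follows that $h^N$ is normalized, that the solution of its equation (1.2) is the original $\omega(x)$, and that its effective kernel is $k_z\xi$. Since $\mathbb E\xi^4\le3$, the fourth moments of $h^N$ and $k_z\xi$ are bounded in $N$. Thus (a) holds, and (4.1) proves the first assertion.

For (4.2), build the matrices for $h^N$ and $h'^N$ from the same sample. By (2.1), the expected value of $W^2$ between their spectral distributions is at most $\|h-h'\|_2^2$. Now use convexity and lower semicontinuity. □

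The second lemma says that eigenvalues of $H$ much larger than $n^{-1/2}$ are always reproduced. For $M\ge2$, let

$$\psi(t)=\operatorname{sign}(t)\,(|t|-M^3)_+.$$

For normalized $h$, the number $R$ of indices with $|\tau_r|>M$ is at most $n/M^2$. Let $\nu$ be the probability measure that gives mass $1/n$ to each such $\tau_r$ and the remaining mass to 0.

**Lemma 4.3.** *If $h$ is normalized and $\mathbb Eh^4\le n$, then*

$$\mathbb E\|\psi(q_{L_A})-\psi(q_\nu)\|_2^2\le CM^{-2},\qquad\|\psi(q_{\mu_n})-\psi(q_\nu)\|_2^2\le CM^{-2}.$$

*Proof.* Let $h'=\sum_{|\tau_r|>M}\lambda_r\phi_r\otimes\phi_r$ and $h''=h-h'$. We have $\sum_r\lambda_r^2\phi_r^2(x)=\|h_x\|_2^2\le1$ almost everywhere, and we choose versions of the $\phi_r$ for which the sum is at most 1 everywhere. Then $|h'|\le\sqrt n/M$ everywhere, including the diagonal. It follows that $\mathbb Eh''^4\le16n$. Also $\|h''_x\|_2\le1$ for almost every $x$.

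Write $A=B+D+F$. Here $B=(n^{-1/2}h'(X_i,X_j))$ includes its diagonal, $D$ is diagonal with $\|D\|\le1$, and $F$ is the matrix $A$ for the kernel $h''$. By Lemma 2.1 and (2.1),

$$\mathbb EW^2(L_B,\nu)\le4R/n\le4M^{-2}.\tag{4.3}$$

In particular $\mathbb E\int t^2dL_B\le C$. Sorting the terms of $\operatorname{tr}F^4$ according to whether they involve four, three or two distinct indices, we obtain

$$n^{-1}\mathbb E\operatorname{tr}F^4\le n^{-1}\sum_{|\tau_r|\le M}\tau_r^4+2+n^{-1}\mathbb Eh''^4\le CM^2.$$

Split $F=F'+F''$ spectrally, where $F'$ retains the eigenvalues of modulus at most $M^2$. Then

$$n^{-1}\mathbb E\|F''\|_{\rm HS}^2\le CM^{-2}.\tag{4.4}$$

By Weyl's inequality, the ordered eigenvalues of $B+D+F'$ differ from those of $B$ by at most $M^2+1$. So do their images under $\psi$, and both images vanish unless the eigenvalue of $B$ exceeds $M^3-M^2-1\ge3M^3/8$ in modulus. The expected proportion of such eigenvalues is at most $CM^{-6}$. Hence

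$$\mathbb E\|\psi(q_{L_{B+D+F'}})-\psi(q_{L_B})\|_2^2\le CM^{-2}.$$

Since $\psi$ is 1-Lipschitz, this bound, (4.3), (4.4) and (2.1) prove the first inequality.

Apply the first inequality to $h^N$ with sample size $nN$, $N\ge3$. Each non-zero $\tau_r$ is then repeated $N$ times, so $\nu$ is unchanged. Since $\psi(q_\mu)$ is the quantile function of the image of $\mu$ under $\psi$, the second inequality follows from Lemma 4.2 by convexity and lower semicontinuity. □

*End of the proof of Theorem 4.1.* The function $\chi(t)=t-\psi(t)$ is bounded, continuous and non-decreasing. By (4.1) and tightness, $\mathbb E\|\chi(q_{L_A})-\chi(q_{\mu_n})\|_2^2\to0$. Lemma 4.3 then gives $\limsup\Delta_n^2(h)\le CM^{-2}$. Let $M\to\infty$. □

Admissible kernels are dense among symmetric square integrable kernels, and $W$ is complete on the probability measures with finite second moment. By (4.2), $\mu_n(h)$ therefore has a unique continuous extension to all symmetric $h\in L_2(P\times P)$. We use it to define $\gamma_n(h)$ and $\Delta_n(h)$ in general. Inequality (2.4) remains valid, and (2.1) and (4.2) give

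$$|\Delta_n(h)-\Delta_n(h')|\le2\|h-h'\|_2.\tag{4.5}$$

## 5. Uniformity in the kernel

Condition (a) involves the eigenfunctions of $H$. We now show that they matter only when $H$ has many eigenvalues of order $n^{-1/2}$. Define

$$\rho_n(h)=\frac1n\sum_r\min(\tau_r^4,|\tau_r|)=\sum_r\lambda_r^2\min(\tau_r^2,|\tau_r|^{-1}).$$

**Theorem 5.1.** *Let $h$ be normalized, $n\ge3$ and $z=i\eta$ with $\eta\ge\eta_0$. Then*

$$\mathbb E|G_{11}-g(X_1)|^2\le C_\eta\Big(\rho_n(h)+\frac{1+\mathbb Eh^4}n\Big).\tag{5.1}$$

*If the kernel is fixed and $G$ and $g$ are formed with sample size $n$, then*

$$\sum_{n\ge3}\frac1n\,\mathbb E|G_{11}-g(X_1)|^2\le C_\eta(1+\mathbb Eh^4).\tag{5.2}$$

*Proof.* Let $b(x,y)=\langle h_x,Kh_y\rangle$, so that $b=(h-k)/\sqrt n$. By (2.6),

$$|b|\le1,\qquad n\int|b(x,y)|^2dP(y)\le9.\tag{5.3}$$

Set $\beta=n^2\mathbb E|b|^4$. Then $\kappa\le8(\mathbb Eh^4+\beta)/n$, so by Theorem 3.1 it suffices for (5.1) to show that $\beta\le C_\eta n\rho_n$.

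The operator $TKT$ has kernel $nb$. Let $\Lambda$ be the operator with kernel $n|b|^2\bar b$. By (5.3) and Schur's test,

$$\beta=\operatorname{tr}(TKT\Lambda),\qquad\|\Lambda\|\le9,\qquad\|\Lambda\|_{\rm HS}^2\le\beta.$$

Let $\Pi$ be the spectral projection of $T$ for the interval $[-1,1]$. We have $TKT=T+Z$, where $Z=\omega+\omega K\omega$ has norm at most $6\eta$. Hence

$$TKT-\Pi TKT\Pi=(I-\Pi)T+(I-\Pi)Z+\Pi Z(I-\Pi),$$

and the trace norm of this operator is at most $(1+12\eta)\sum_{|\tau_r|>1}|\tau_r|$. Hölder's inequality for Schatten norms gives $\|\Pi TKT\Pi\|_{\rm HS}^2\le\sum_{|\tau_r|\le1}\tau_r^4$. Therefore

$$\beta\le9(1+12\eta)\sum_{|\tau_r|>1}|\tau_r|+\beta^{1/2}\Big(\sum_{|\tau_r|\le1}\tau_r^4\Big)^{1/2},$$

which proves (5.1).

For $0<|\lambda|\le1$, splitting the sum at $n=\lambda^{-2}$ shows that $\sum_n\min(\lambda^4,|\lambda|n^{-3/2})\le4\lambda^2$. Thus

$$\sum_{n\ge1}\frac{\rho_n(h)}n\le4\sum_r\lambda_r^2\le4,\tag{5.4}$$

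and (5.2) follows. □

For kernels with $|h|\le1$, the right-hand side of (5.2) depends on neither the kernel nor the space. The corresponding statement for the whole spectrum needs only uniform integrability.

**Theorem 5.2.** *Let $\mathscr H$ be a class of symmetric kernels, on arbitrary probability spaces, such that*

$$\lim_{t\to\infty}\ \sup_{h\in\mathscr H}\mathbb E\,h^2I_{\{|h|>t\}}=0.$$

*For every $\varepsilon>0$ there is $N=N(\mathscr H,\varepsilon)$ with the following property. For each $h\in\mathscr H$,*

$$\mathbb E\,\delta_2^2(\lambda(H_n),\gamma_n(h))\le\Delta_n^2(h)\le\varepsilon^2$$

*for all $n$ outside at most $N$ intervals $[2^j,2^{j+1})$, which may depend on $h$.*

*Proof.* By truncation, (4.5) and scaling, it suffices to consider the class of all kernels with $|h|\le1$.

There are $\delta>0$ and $n_0$ such that, in this class, $n\ge n_0$ and $\rho_n(h)\le\delta$ imply $\Delta_n(h)\le\varepsilon$. Otherwise there would be a sequence of kernels and sample sizes with $n\to\infty$, $\rho_n\to0$ and $\Delta_n>\varepsilon$. By (5.1) it would satisfy condition (b), contradicting Theorem 4.1.

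Each term $\min(n\lambda_r^4,n^{-1/2}|\lambda_r|)$ of $\rho_n$ varies by a factor of at most 2 on a dyadic interval, and the sum of $1/n$ over such an interval is at least $1/2$. So a dyadic interval containing some $n$ with $\rho_n>\delta$ contributes at least $\delta/4$ to the series (5.4). There are at most $16/\delta$ such intervals, and at most $1+\log_2n_0$ others meet $[1,n_0)$. □

**Remark 5.3.** For a single bounded kernel, $\rho_n\to0$ by dominated convergence. Hence, by (4.5), $\Delta_n(h)\to0$ for every fixed square integrable $h$. Comparison with the law of large numbers of Koltchinskii and Giné (2000) shows that $\gamma_n(h)\to\lambda(H)$ in $\delta_2$. Thus $\lambda(H)$ is the limit of the approximations $\gamma_n(h)$.

## 6. Asymptotic normality

Under the conditions of Theorem 4.1, equation (1.2) also determines the fluctuations of order $\sqrt n$ of the trace of the resolvent. Let $P_n$ be the empirical measure. Let $\mathbb B_P$ be the $P$-Brownian bridge, that is, the centred Gaussian process on $L_2(P)$ with covariance $\operatorname{Cov}(f(X),f'(X))$, extended linearly to complex functions. Set

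$$f_z(x)=\frac{\partial_zg(z,x)}{g(z,x)}.$$

**Theorem 6.1.** *Let the kernels be normalized, with $\mathbb Eh^4=o(n)$, and suppose that condition (a) of Theorem 4.1 holds. Then, for every $z\in\mathbb C^+$,*

$$n^{-1/2}\big(\operatorname{tr}G(z)-\mathbb E\operatorname{tr}G(z)\big)-n^{1/2}(P_n-P)f_z\to0\quad\text{in }L_2.\tag{6.1}$$

*Consequently, the bounded Lipschitz distance between any finite-dimensional distribution of the process $n^{-1/2}(\operatorname{tr}G(z)-\mathbb E\operatorname{tr}G(z))$ and the corresponding distribution of $\mathbb B_P(f_z)$ tends to zero.*

*Proof.* By (3.2), $\operatorname{tr}G-\operatorname{tr}G^{(j)}=(G^2)_{jj}/G_{jj}=\partial_zG_{jj}/G_{jj}$. Both $G_{jj}$ and $g(\cdot,x)$ are Stieltjes transforms of probability measures, so their logarithmic derivatives are bounded by $1/\operatorname{Im}z$.

Condition (b) and Cauchy's formula give $\partial_zG_{11}-\partial_zg(z,X_1)\to0$ in $L_2$. By (2.3), $|g(z,x)|$ is bounded away from zero uniformly in $x$ and $n$. Hence $\partial_zG_{11}/G_{11}-f_z(X_1)\to0$ in probability, and therefore in $L_2$.

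Let $Z=\operatorname{tr}G-\sum_if_z(X_i)$. For each $j$, the variable $Z$ differs by $\partial_zG_{jj}/G_{jj}-f_z(X_j)$ from one that does not depend on $X_j$. By (2.2), $\mathbb E|Z-\mathbb EZ|^2=o(n)$, which is (6.1). The last assertion follows from Lindeberg's theorem, since the functions $f_z$ are bounded uniformly in $n$. □

The limit vanishes when $\omega$ does not depend on $x$. In that case the theorem says only that the fluctuations are $o(\sqrt n)$.

## 7. Some examples

We verify condition (a) in two situations where a positive proportion of $\sum\lambda_r^2$ may come from eigenvalues of order $n^{-1/2}$. We then show that the approximation can fail.

### 7.1. Homogeneous spaces and spheres

Suppose that a group of measure preserving bijections acts transitively on $S$ and preserves the admissible kernel $h$. By uniqueness, $\omega$ is constant, and integrating (1.2) gives

$$z=\omega+\int\frac{t^2}{\omega-t}\,\nu_n(dt),\qquad\nu_n=\frac1n\sum_{\lambda_r\ne0}\delta_{\sqrt n\lambda_r}.\tag{7.1}$$

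This is the free Lévy–Khintchine formula (Maassen 1992). Thus $\mu_n(h)$ is the centred freely infinitely divisible law whose Lévy measure is the rescaled spectrum of $H$. Eigenvalues much smaller than $n^{-1/2}$ contribute a semicircular component, and those of order $n^{-1/2}$ contribute Marchenko–Pastur components. Much larger ones are reproduced, by Lemma 4.3.

**Corollary 7.1.** *Let $P$ be uniform on the unit sphere of $\mathbb R^d$ and let $h(x,y)=f(x\cdot y)$, where $d$ and the measurable function $f$ depend on $n$. Suppose that*

$$\mathbb Eh^2\le1,\qquad\mathbb Eh^4=o(n),\qquad\log n=O(d).$$

*Then $\Delta_n(h)\to0$, with $\mu_n(h)$ given by (7.1).*

*Proof.* Note that $d\to\infty$. Fix $z=i\eta$ with $\eta\ge\eta_0$, and let $b$ be as in (5.3). We must show that $n\mathbb E|b|^4\to0$.

Let $N_\ell$ be the dimension of the space of spherical harmonics of degree $\ell$. Let $\lambda_{(\ell)}$ be the eigenvalue of $H$ on this space, and let $p_\ell$ be the Gegenbauer polynomial with $p_\ell(1)=1$. By the addition formula (Müller 1966),

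$$b(x,y)=\sum_\ell c_\ell\,p_\ell(x\cdot y),\qquad c_\ell=\frac{N_\ell\lambda_{(\ell)}^2}{\sqrt n\lambda_{(\ell)}-\omega},\qquad\sum_\ell|c_\ell|\le1.$$

Fix $0<\delta<1$ and let $m$ be the least integer with $\sum_{\ell\le m}N_\ell\ge\delta n$. For large $n$ we have $m\ge1$. Since $\|KT\|\le3$,

$$\sum_{\ell<m}|c_\ell|\le3n^{-1/2}\sum_{\ell<m}N_\ell|\lambda_{(\ell)}|\le3\sqrt\delta.$$

Laplace's representation (Müller 1966) states that $p_\ell(t)=\mathbb E(t+i\zeta\sqrt{1-t^2})^\ell$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. It gives

$$\sup_{\ell\ge m}|p_\ell(t)|\le\mathbb E\big[\min(1,t^2+\zeta^2)^{m/2}\big].\tag{7.2}$$

We also have $\zeta\to0$ in $L_2$, and the cap estimate $\Pr\{|X\cdot Y|>t_0\}\le(1-t_0^2)^{(d-1)/2}$.

Passing to subsequences, we may assume that $m\to\infty$ or that $m$ is bounded. In the first case, since $\log n=O(d)$, there is a fixed $t_0<1$ with $n\Pr\{|X\cdot Y|>t_0\}\to0$. In the second case $\delta n\le(d+1)^m$, so the same limit holds with $t_0=\delta/2$. In both cases the right-hand side of (7.2) is eventually at most $\delta$ for $|t|\le t_0$. By (5.3),

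$$\limsup n\mathbb E|b|^4\le9(3\sqrt\delta+\delta)^2.$$

Let $\delta\to0$ and apply Theorem 4.1. □

This extends the limit laws known on the sphere for $n$ polynomial in $d$ to all $n\le e^{cd}$, for any fixed $c$. For instance, let $h=p^{-1/2}I_{\{x\cdot y\ge t\}}$ with $p=\Pr\{X\cdot Y\ge t\}$. Then $A$ is the adjacency matrix of a random geometric graph divided by $\sqrt{np}$. The corollary gives its spectral distribution whenever $np\to\infty$ and $\log n=O(d)$.

### 7.2. Polynomial kernels and log-concave laws

The next result requires no symmetry, no isotropy and no relation between $n$ and the dimension.

**Corollary 7.2.** *For every $D\in\mathbb N$, $\sup\Delta_n(h)\to0$ as $n\to\infty$. The supremum is over all $d$, all log-concave probability measures $P$ on $\mathbb R^d$, and all symmetric polynomial kernels of degree at most $D$ with $\mathbb Eh^2\le1$.*

*Proof.* The measure $P\times P$ is log-concave. Hence there is $c_D$, depending only on $D$, such that $\|p\|_4\le c_D\|p\|_2$ for every polynomial $p(x,y)$ of degree at most $2D$ (Carbery and Wright 2001). Complex polynomials are covered by taking real and imaginary parts.

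Fix $V$ with $c_D(2/V)^{1/4}\le1/2$. Let $E=\{x:\|h_x\|_2^2\le V\}$ and $h'=hI_{E\times E}$. The complement of $E\times E$ has measure at most $2/V$, so

$$\|h-h'\|_2\le c_D(2/V)^{1/4}.$$

The rows of $h'$ have squared norm at most $V$, and $\mathbb Eh'^4\le c_D^4$. Let $K'$ be the operator $K$ for $h'$. The effective kernel of $h'$ is $k'=pI_{E\times E}$, where

$$p(x,y)=h(x,y)-\sqrt n\,\langle I_Eh_x,K'I_Eh_y\rangle$$

is a polynomial of degree at most $2D$. Therefore

$$\|p\|_4\le c_D\|k'\|_2+c_D(2/V)^{1/4}\|p\|_4,$$

and so $\|k'\|_4\le2c_D\|k'\|_2$. By (2.3) and the first identity in (2.5), $\|k'\|_2$ is bounded in terms of $z$ and $V$ alone.

Thus, along any sequence of such kernels, Theorem 4.1 applies to $h'/\sqrt V$. By (4.5), $\limsup\Delta_n(h)\le2c_D(2/V)^{1/4}$. Let $V\to\infty$. □

By (4.5), the conclusion extends to $L_2$-bounded classes of kernels that can be approximated uniformly in $L_2$, to any accuracy, by polynomials of bounded degree.

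### 7.3. An exceptional sample size

Let $m$ be even, let $S=\mathbb F_2^m$ with the uniform measure, and set

$$h(x,y)=w(x+y),\qquad w(x)=(-1)^{x_1x_2+x_3x_4+\dots+x_{m-1}x_m}.$$

The eigenvalues of $H$ are the $2^m$ Fourier coefficients of $w$. They equal $\pm2^{-m/2}$, and their sum is $w(0)=1$. Since $H_n$ has only $n$ eigenvalues,

$$\delta_2^2(\lambda(H_n),\lambda(H))\ge1-n2^{-m}.$$

So $\lambda(H)$ fails to approximate $\lambda(H_n)$ for every $n\le2^{m-1}$, and Theorem 5.2 would be false with $\lambda(H)$ in place of $\gamma_n(h)$.

Now take $n=2^m$ and let $m\to\infty$. The measures $\nu_n$ in (7.1) converge to $(\delta_{-1}+\delta_1)/2$. For any weak limit point $\mu$ of the measures $\mu_n$, equation (7.1) becomes $\omega^3=z(\omega^2-1)$. As $z=i\eta\to0$ this forces $\omega\to0$, so

$$\mu\{0\}=\lim_{\eta\to0}\frac z\omega=\lim_{\eta\to0}\frac{\omega^2}{\omega^2-1}=0.$$

On the other hand, the sample contains $(1-e^{-1}+o_P(1))n$ distinct points, and equal points give equal rows of $A+n^{-1/2}I$. Hence $L_A$ has an atom of mass at least $e^{-1}-o_P(1)$ at $-n^{-1/2}$. The empirical law of the coordinates of $\sqrt n\,\gamma_n(h)$ has the same weak limit points as $\mu_n$. By (2.1), neither $\mathbb E\delta_2^2(\lambda(H_n),\gamma_n(h))$ nor $\Delta_n(h)$ tends to zero.

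Thus exceptional intervals in Theorem 5.2 occur at arbitrarily large sample sizes, and condition (a) cannot be omitted from the last assertion of Theorem 4.1, even for kernels with values $\pm1$.
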